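# Robust envelopment estimators of sharp monotone and convex boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The free disposal hull (FDH), the data envelopment (DEA) hull and the convex hull of a sample can each be ruined by one outlier. We show that all three can be protected at no first-order cost when the density is bounded away from zero and infinity on its support. The dimension is arbitrary but fixed, and the boundary need not be smooth. Suppose that an adversary replaces an unknown number $k$ of the $n$ observations, and let $r_n$ be the expected volume missed by the hull of the uncorrupted sample. For each $\delta>0$, a linear program selects a subsample whose hull differs from the uncorrupted hull by an expected volume of at most $\delta r_n+C_\delta k/n$. At every monotone or convex support, $r_n+k/n$ is the order of the local minimax risk. The number of outliers that can be absorbed without losing the rate is therefore of the order of the expected number of efficient observations. A randomized version of the estimator needs $O(n^2\log n)$ hull membership tests.

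*AMS subject classification:* 62G35; 62G05; 60D05

*Keywords:* Estimation of a monotone boundary; Data envelopment analysis; Random polytope; Adversarial contamination; Oracle inequality; Local minimax risk

## 1. Introduction and basic notation

Let $Z_1,\dots,Z_n$ be independent observations from a law $P$ on $Q=[0,1]^d$, $d\ge2$, whose support $\Psi$ is to be estimated. In production analysis a firm turns inputs $x\in[0,1]^p$ into outputs $y\in[0,1]^q$. We record it as $z=(\mathbf 1-x,y)$, so that $d=p+q$. Free disposability then means that $z\in\Psi$ implies $[0,z]\subset\Psi$, where $[0,z]=\{w:0\le w\le z\}$ in the componentwise order. When $q=1$, such a set is described by a nondecreasing frontier $y=\varphi(x)$.

We write $\langle S\rangle$ for any one of the following hulls of a finite set $S\subset Q$:

$$
\bigcup_{w\in S}[0,w]\quad\text{(FDH)},\qquad 
\operatorname{conv}\bigcup_{w\in S}[0,w]\quad\text{(DEA)},\qquad 
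\operatorname{conv}S\quad\text{(convex hull)}.
$$

Each point of $\langle S\rangle$ lies in the hull of at most $\kappa$ points of $S$, where $\kappa=1$ for FDH and $\kappa=d+1$ otherwise. A compact subset of $Q$ that contains the hulls of its finite subsets is called a *technology*. Our only distributional assumption is the following.

**(A)** $\Psi$ is a technology, and $P$ has a density $f$ with $0<a\le f\le b$ on $\Psi$ and $f=0$ elsewhere.

Volume is denoted by $|\cdot|$, so that $1/b\le|\Psi|\le1$. The letters $c,C$, with or without subscripts, denote positive constants depending only on $d,a,b$.

The envelopment estimator and its risk are

$$
\widehat\Psi_n=\langle Z_1,\dots,Z_n\rangle,\qquad r_n=r_n(P)=E|\Psi\setminus\widehat\Psi_n|.
$$

Call an observation *efficient* if it lies outside the hull of the others, and let $v_n$ be the expected number of efficient observations. Efron's identity [12], $v_{n+1}=(n+1)E[P(\Psi\setminus\widehat\Psi_n)]$, gives

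$$
a(n+1)r_n\le v_{n+1}\le b(n+1)r_n. \tag{1}
$$

In the worst case $r_n$ is of order $n^{-1/d}$ for monotone sets and $n^{-2/(d+1)}$ for convex sets, and these rates are minimax [4,17]. At a particular support it may be much smaller. For the convex hull in a polytope it is of order $n^{-1}\log^{d-1}n$ [2].

We observe points $W_1,\dots,W_n$ with $W_i=Z_i$ except on a set $J_0$ of at most $k$ indices. The set $J_0$ and the replacements may depend on $P$, on the whole sample and on additional randomness. We call this a *$k$-corruption*. Observations outside $Q$ are moved to their nearest point in $Q$.

The usual protection against outliers is to estimate a partial frontier, of order $m$ (Cazals et al. [6]) or of order $\alpha$ (Aragon et al. [1]). Daouia and Simar [11] isotonized these estimators. Their aim was an estimator of the full boundary that has the right shape, resists outliers and keeps the asymptotic behavior of the envelopment estimator. For partial frontiers the last two demands conflict. For example, the condition $n(1-\alpha)\to0$ of [11, Theorem 2.3] eventually makes the quantile frontier equal to the FDH. Breakdown properties are studied in [9], a robustified order-$m$ frontier is introduced in [8], and [10] is a recent survey.

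Other approaches delete observations according to a volume diagnostic [21] or aggregate hulls of subsamples [7]. Excess mass estimators [14,19] and $\rho$-estimators [3] have risk bounds in terms of the complexity of a model, but require a nonconvex search. See [5] for a survey of convex set estimation.

In this paper we construct, under (A), a polynomial-time estimator that meets all three demands. It is the hull of a subsample, so it has the required shape. It reproduces the unobserved $\widehat\Psi_n$ up to an arbitrarily small fraction of $r_n$ plus a multiple of $k/n$. We also prove a matching lower bound around every technology. To our knowledge, such guarantees have not appeared in the literature for any of the three hulls.

## 2. Robust estimators of the upper boundary

Fix $\omega>0$ and put $\lambda=n/\omega$ and $\tau=1/(2\kappa)$. Give each observation a score $\xi_i\in[0,1]$, interpreted as the degree to which it is discarded. Define

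$$
h_\xi(z)=\max\Big\{\Big(1-\sum_{i\in\sigma}\xi_i\Big)_+:\ \#\sigma\le\kappa,\ z\in\langle W_i:i\in\sigma\rangle\Big\},
$$

with $\max\emptyset=0$, and

$$
F(\xi)=\sum_{i=1}^n\xi_i+\lambda\int_Qh_\xi(z)\,dz,\qquad \Psi(\xi)=\langle W_i:\xi_i\le\tau\rangle .
$$

Our estimator is $\widetilde\Psi_{\omega,n}=\Psi(\widehat\xi)$, where $\widehat\xi$ is any measurable minimizer of $F$ over $[0,1]^n$.

On $\{0,1\}^n$, the function $F$ is the number of discarded points plus $\lambda$ times the volume of the remaining hull. This is the excess mass criterion of Hartigan [14]. On $[0,1]^n$ it is convex and piecewise linear. The relaxation and the rounding are modeled on those used for covering problems [15].

**Theorem 2.1.** *Assume (A), for any one of the three hulls. For $\delta\in(0,1/2]$ let*

$$
\omega(\delta)=C\log^{d+1}(1/\delta)\ \text{ for FDH},\qquad \omega(\delta)=C\delta^{-\nu}\ \text{ otherwise},
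$$

*where $C=C(d,a,b)$ and $\nu=\nu(d)$ are large enough. If $\omega\ge\omega(\delta)$, then for all $n$, all $k$ and every $k$-corruption,*

$$
E|\widetilde\Psi_{\omega,n}\,\triangle\,\widehat\Psi_n|\le\delta r_n+\frac{3\omega k}{n},
\qquad
E|\widetilde\Psi_{\omega,n}\,\triangle\,\Psi|\le(1+\delta)r_n+\frac{3\omega k}{n}.
$$

*Moreover, for every $\omega>0$ and without any distributional assumption, $|\widetilde\Psi_{\omega,n}\setminus\widehat\Psi_n|\le2\omega k/n$.*

The estimator uses neither $k$ nor $r_n$. A sequence $\omega_n$ tending slowly to infinity also removes the need to know $a$ and $b$, asymptotically.

The main step is to show that no small group of genuine observations is responsible for much of the hull, even when the group is chosen after seeing the sample. This is a form of the resilience property of Steinhardt et al. [20].

**Theorem 2.2.** *Assume (A). For $\delta\in(0,1/2]$ there is a number $A(\delta)$, of the same form as $\omega(\delta)$, such that for all $n$*

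$$
E\max_{J\subset\{1,\dots,n\}}\Big\{\big|\widehat\Psi_n\setminus\langle Z_i:i\notin J\rangle\big|-A(\delta)\frac{\#J}{n}\Big\}\le\delta r_n .
$$

The next result shows that the order $r_n+k/n$ cannot be improved near any technology.

**Theorem 2.3.** *Assume (A), and suppose that $\rho=2b(r_n+k/n)\le1/2$. Let $\mathcal N$ consist of the laws $P'=P(\,\cdot\mid\Psi')$, where $\Psi'\subset\Psi$ is a technology with $P(\Psi')\ge1-\rho$. For every $\omega\ge C_0$,*

$$
c\rho\le\inf_{\Psi^*}\sup E_{P'}|\Psi^*\triangle\Psi'|\le\sup E_{P'}|\widetilde\Psi_{\omega,n}\triangle\Psi'|\le C\omega\rho .
$$

*The infimum is over all estimators, and the suprema are over $P'\in\mathcal N$ and all $k$-corruptions. A lower bound $ck/n$ already holds over two laws, namely $P$ and one $P'\in\mathcal N$ with $r_n(P')\le Cr_n(P)$.*

In view of (1), the rate of the envelopment estimator can be retained exactly when $k$ is at most of the order of the expected number of efficient observations. For $k=0$, the theorem identifies $r_n$ as the order of the local minimax risk. Faster rates at individual polytopes [4] therefore cannot hold uniformly over these neighborhoods.

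**Corollary 2.4.** *Assume (A). If $\omega_n\to\infty$ and $\omega_nk_n=o(nr_n)$, then*

$$
E|\widetilde\Psi_{\omega_n,n}\triangle\Psi|/r_n\to1 .
$$

*For FDH or DEA with one output, let $\widetilde\varphi_n$ and $\widehat\varphi_n$ be the frontiers of $\widetilde\Psi_{\omega_n,n}$ and $\widehat\Psi_n$, set to zero where undefined. If $X_0$ has a density on $[0,1]^p$ and is independent of the sample and the corruption, then $(\widetilde\varphi_n(X_0)-\widehat\varphi_n(X_0))/r_n\to0$ in probability.*

Thus limit laws on the scale $r_n$, such as those of [16,18] under their regularity conditions, pass to the robust estimator at a randomly chosen input level.

## 3. Lemmas and proofs

The first lemma is deterministic. Let $t_\xi(z)$ be the smallest $t$ such that $z\in\langle W_i:\xi_i\le t\rangle$, or $\infty$ if there is none. Put

$$
g_\xi=(1-\kappa t_\xi)\,1_{\Psi(\xi)},\qquad G(\xi)=\sum_i\xi_i+\lambda\int g_\xi .
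$$

Then $g_\xi\ge1/2$ on $\Psi(\xi)$. The definition of $\kappa$ gives $g_\xi\le h_\xi$, and hence $G\le F$.

**Lemma 3.1.** *Suppose that $|\widehat\Psi_n\setminus\langle Z_i:i\notin J\rangle|\le R+A\,\#J/n$ for all $J$, and that $\omega\ge4\kappa A\ge0$. Then, for all $\xi\in[0,1]^n$,*

$$
\lambda|\Psi(\xi)\triangle\widehat\Psi_n|\le2\big(G(\xi)-\lambda|\widehat\Psi_n|\big)+4\lambda R+k .
$$

**Proof.** Let $s=\sum_i\xi_i$, $I_1=\int_{\widehat\Psi_n}(1-g_\xi)$ and $I_2=\int_{Q\setminus\widehat\Psi_n}g_\xi$. If $t_\xi(z)>t$, then $z\notin\langle Z_i:i\notin J\rangle$ for $J=J_0\cup\{i:\xi_i>t\}$. Since $1-g_\xi\le2\kappa\min(t_\xi,\tau)$,

$$
I_1\le2\kappa\int_0^\tau\Big(R+\frac An\big(k+\#\{i:\xi_i>t\}\big)\Big)dt\le R+\frac{Ak}n+\frac{2\kappa As}n .
$$

Hence $\lambda I_1\le\lambda R+k/4+s/2$, and

$$
G(\xi)-\lambda|\widehat\Psi_n|=s+\lambda I_2-\lambda I_1\ge\lambda(I_1+I_2)-2\lambda R-k/2 .
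$$

It remains to note that $|\Psi(\xi)\triangle\widehat\Psi_n|\le I_1+2I_2$. □

We next attach a depth $u(z)$ to each point of $\Psi$ and write $V(t)=|\{z\in\Psi:u(z)\le t\}|$. For FDH, put

$$
D(z)=\{w\in\Psi:w\ge z\},\qquad u(z)=|D(z)|,\qquad \Gamma_\eta(z)=z+(1-\eta)(D(z)-z),
$$

where $0<\eta\le1/2$. Note that $\Gamma_\eta(z)\subset D(z)$.

**Lemma 3.2.** *For an FDH technology, $V(t)\le dt^{1/d}$, and $V(Lt)\le LV(t)$ for $L\ge1$. Moreover, for every $w\in\Psi$,*

$$
\int_\Psi\frac{1\{w\in\Gamma_\eta(z)\}}{u(z)}\,dz\le\big(d+\log(1/\eta)\big)^d. \tag{2}
$$

**Proof.** The points $z\in\Psi$ with $z+s\mathbf 1\in\Psi$ have depth at least $s^d$, and their volume is at least $|\Psi|-ds$. This proves the first bound. In particular $u>0$ almost everywhere.

The sections of $\Psi$ orthogonal to the first axis decrease along that axis. On a segment of $\Psi$ parallel to it, $u$ is therefore convex and nonincreasing, and it vanishes at the upper endpoint. The length of $\{u\le Lt\}$ on the segment is then at most $L$ times that of $\{u\le t\}$. Integrating gives the second bound.

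For (2), let $\beta_j=\max\{s:w+se_j\in\Psi\}$, where $e_j$ is the $j$th unit vector. Suppose that $w\in\Gamma_\eta(z)$ and put $s=w-z\ge0$. Then $w+\eta s/(1-\eta)\in\Psi$, so $s_j\le\beta_j/\eta$ for all $j$. The integral thus vanishes if some $\beta_j=0$. Otherwise, note that $D(z)$ contains the box with corners $z$ and $w+\beta_je_j$, whose volume is $(1+\beta_j/s_j)\prod_ls_l$. Taking the geometric mean over $j$ gives

$$
u(z)\ge\prod_js_j\max(1,\beta_j/s_j)^{1/d}.
$$

The integral in (2) is consequently at most

$$
\prod_j\int_0^{\beta_j/\eta}\min(1,s/\beta_j)^{1/d}\,\frac{ds}s=\big(d+\log(1/\eta)\big)^d.\qquad\square
$$

The other two hulls are treated together. For the convex hull, let $K=\Psi$ and let $\pi$ be the identity. For DEA, let $\pi(z)=(|z_1|,\dots,|z_d|)$ and $K=\pi^{-1}\Psi$. In both cases $K$ is a convex body and

$$
\operatorname{conv}(\pi^{-1}S)=\pi^{-1}\langle S\rangle,\qquad 2^{-d}|B|\le|\pi B|\le|B|
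$$

for Borel sets $B\subset K$. We call the points of $\pi^{-1}\{Z_i\}$ the *copies* of $Z_i$. There are at most $2^d$ of them. Define

$$
M(z)=(K-z)\cap(z-K),\qquad u(z)=|M(z)|,\qquad V_K(t)=|\{z\in K:u(z)\le t\}| .
$$

Thus $V_K$ equals $V$ or $2^dV$. The function $u$ is continuous on $K$ and vanishes exactly on its boundary. By the Brunn–Minkowski inequality, $u^{1/d}$ is concave. A *cap* is an intersection of $K$ with a closed halfspace that has positive volume.

The sets $z+M(z)$ are Macbeath regions. The next lemma collects variants of classical facts about them [2,13], with proofs for completeness.

**Lemma 3.3.** *Let $K$ be any convex body.*

(i) *If $w\in z+M(z)/3$, then $\frac23M(z)\subset M(w)\subset2M(z)$. For every $w$,*

$$
\int_K\frac{1\{w\in z+M(z)/3\}}{u(z)}\,dz\le1 .
$$

(ii) *A cap $D$ with centroid $y$ satisfies $D\subset y+dM(y)$. If $w\in D$ is interior to $K$, then $u(w)\le2|D|$ and $D\subset w+(4d|D|/u(w))M(w)$.*

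(iii) *$V_K(Lt)\le4d^{d+1}LV_K(t)$ for $L\ge1$.*

(iv) *$V_K(\theta t)\le d\theta^{1/d}V_K(t)$ for $\theta\le1$ and $t\le\max u$. Also $V_K(s)\le d^2s^{1/d}|K|^{1-1/d}$ for all $s>0$.*

**Proof.** (i) We have $w\pm\frac23M(z)\subset z+M(z)\subset K$, which gives the first inclusion. It implies $z\in w+M(w)/2$, and the second inclusion follows in the same way. The integrand is thus at most $2^d/u(w)$, on a set of volume at most $2^{-d}u(w)$.

(ii) The first claim follows from Minkowski's inclusion $-(D-y)\subset d(D-y)$. At least half of the symmetric set $w+M(w)$ lies in $D$, which gives the second. We now show that, for $z\in D$ and every affine function $\ell$ that is nonnegative on $K$,

$$
u(w)\,\ell(z)\le4d|D|\,\ell(w). \tag{3}
$$

We may assume that $\ell(z)>0$ and $s=\ell(w)/\ell(z)<1/2$. By symmetry, $\ell\le2s$ on $w+M(w)$. On the other hand, $\ell\ge2s$ on the subset $z+(1-2s)(D-z)$ of $D$. Therefore

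$$
u(w)/2\le\big(1-(1-2s)^d\big)|D|\le2ds|D|,
$$

which is (3). Put $\varrho=4d|D|/u(w)\ge1$. The point $w+(z-w)/\varrho$ belongs to $K$ by convexity. So does $w-(z-w)/\varrho$, because (3) makes every such $\ell$ nonnegative there. This proves the last claim.

(iii) Consider a ray from a maximizer $o$ of $u$ to a boundary point $e$. Along it, $u$ is nonincreasing. Let $z$ be its first point with $u(z)\le Lt$. Separating the segment from $z$ to $e$ from the open convex set $\{u>u(z)\}$ gives a cap $D$ that contains the segment and on which $u\le Lt$. By (ii), $|D|\le d^dLt$.

Apply (3) to $w=e+s(z-e)$ and to an $\ell$ supporting $K$ at $e$. This gives $u(w)\le4d^{d+1}sLt$. Hence $u\le t$ on the last fraction $1/(4d^{d+1}L)$ of the segment. Integration in polar coordinates about $o$ proves (iii), since the radial weight is increasing.

(iv) On each ray, $\{u\le t\}$ is a terminal segment starting at a point of depth $t$. By concavity of $u^{1/d}$, the set $\{u\le\theta t\}$ lies in its last fraction $\theta^{1/d}$. The mean of the radial weight over the segment is at least $1/d$ times its maximum. This proves the first claim. For the second, take $t=\max u$, which is at least $d^{-d}|K|$ by (ii) with $D=K$. The case $s>\max u$ is trivial. □

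Lemmas 3.2 and 3.3 show that, for all three hulls, all $L\ge1$ and all $s>0$,

$$
V(Lt)\le CLV(t),\qquad 
\int_\Psi e^{-snu}=\int_0^\infty e^{-x}V\Big(\frac x{sn}\Big)dx\le C\Big(1+\frac1s\Big)V(1/n). \tag{4}
$$

In the two convex cases, call an interior point $z$ of $K$ *thin* if, for some closed halfspace $H\ni z$, fewer than $c_0nu(z)$ of the $Z_i$ have a copy in $H\cap(z+M(z)/3)$.

**Lemma 3.4.** *Under (A), $c_0$ can be chosen so that $\Pr(z\text{ is thin})\le2^de^{-c_0nu(z)/4}$.*

**Proof.** By John's theorem, $z+M(z)/3$ contains a parallelotope centered at $z$ with volume at least $cu(z)$. Bisect it in each of its $d$ directions. Every closed halfspace containing $z$ contains one of the resulting $2^d$ cells. For small $c_0$, each cell $B$ has $P(\pi B)\ge2c_0u(z)$. A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. A union bound completes the proof. □

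**Lemma 3.5.** *Assume (A), for any one of the three hulls. Let $t_n=c_1/n$ with $c_1$ small enough. For almost every $z\in\Psi$ with $u(z)\le t_n$, there are sets $\Gamma(z)\subset D(z)\subset\Psi\cap\{u\le t_n\}$, depending measurably on $z$, such that:*

(i) *$cu(z)\le|\Gamma(z)|\le|D(z)|\le Cu(z)$ and $P(D(z))\le1/(4n)$;*

(ii) *$\int1\{w\in\Gamma(z)\}\,dz/u(z)\le C$ for all $w$;*

(iii) *$\Psi\setminus D(z)$ is a technology up to a null set, and the hull of a finite subset of it never contains $z$.*

*Furthermore,*

$$
cV(1/n)\le\tfrac34V(t_n)\le r_n\le CV(1/n). \tag{5}
$$

**Proof.** For FDH, take $D(z)$ as above and $\Gamma=\Gamma_{1/2}$, and use (2).

In the convex cases, choose $c_1$ so that $t_n<\max u$. At almost every $z$ under consideration, $u^{1/d}$ has a gradient $\gamma\ne0$. Put $H=\{w:\gamma\cdot(w-z)\le0\}$. By concavity, $u\le u(z)$ on $K\cap H$, so Lemma 3.3(ii) gives $|K\cap H|\le d^du(z)$. Take

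$$
D(z)=\Psi\cap H,\qquad\Gamma(z)=\pi\big(H\cap(z+M(z)/3)\big).
$$

For DEA, $u$ is even in each coordinate, so $\gamma\le0$. Thus $\pi(K\cap H)=D(z)$, and removing $H$ preserves free disposability. This gives $\Gamma(z)\subset D(z)$ and (iii). Part (i) follows from the volume bounds, after decreasing $c_1$ if necessary. Part (ii) follows from Lemma 3.3(i).

By (i) and (iii), each such $z$ lies outside $\widehat\Psi_n$ with probability at least $3/4$. With (4), this gives the lower bounds in (5). For the upper bound, $\Pr(z\notin\widehat\Psi_n)\le e^{-anu(z)}$ for FDH. In the convex cases, every interior point of $\Psi$ outside $\widehat\Psi_n$ is thin. Apply Lemma 3.4 and (4). □

**Proof of Theorem 2.2.** Call a point *lost* if it lies in the hull of the sample but not in the hull that remains after deleting $J$. We bound the lost volume by $R+A\,\#J/n$, where $R$ does not depend on $J$ and $ER\le C\delta V(1/n)$. By (5), it then suffices to replace $\delta$ by a constant multiple of itself.

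*The free disposal hull.* Let $N(z)$ count the observations in $\Gamma_\eta(z)$. We have $P(\Gamma_\eta(z))\ge c_2u(z)$ with $c_2=a2^{-d}$. For $L\ge2/c_2$, define

$$
B=\{z\in\widehat\Psi_n:N(z)<nu(z)/L\}.
$$

If $z$ is lost, every observation in $\Gamma_\eta(z)$ has its index in $J$. If also $z\notin B$, then

$$
1\le\frac Ln\sum_{i\in J}\frac{1\{Z_i\in\Gamma_\eta(z)\}}{u(z)} .
$$

By (2), the lost volume is at most $|B|+L(d+\log(1/\eta))^d\,\#J/n$.

If $nu(z)>L$, the binomial tail bound gives

$$
\Pr(z\in B)\le e^{-c_2nu(z)/8}\le e^{-c_2L/16}e^{-c_2nu(z)/16}.
$$

If $nu(z)\le L$, then $z\in B$ requires $N(z)=0$ and an observation in $D(z)\setminus\Gamma_\eta(z)$. The latter set has volume at most $d\eta u(z)$. Hence

$$
\Pr(z\in B)\le nbd\eta u(z)(1-c_2u(z))^{n-1}\le C\eta L\,e^{-c_2nu(z)}.
$$

By (4), $E|B|\le C(e^{-cL}+\eta L)V(1/n)$. Take $L=C\log(1/\delta)$ and $\eta=\delta/L$.

*The convex hull and DEA.* We bound the lost volume in $K$. Let $\mathcal Z$ be the set of all copies of the observations, and let $\mathcal Z'$ consist of those with indices outside $J$. Almost surely $\operatorname{conv}\mathcal Z$ is interior to $K$.

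For $z\in\operatorname{conv}\mathcal Z\setminus\operatorname{conv}\mathcal Z'$, there is a closed halfspace $H\ni z$ that misses $\mathcal Z'$. It must contain a copy $w$ of some $Z_i$ with $i\in J$. Put $D=K\cap H$, and fix $L\ge1$ and $\theta_1,\theta_2\in(0,1)$. There are four cases. In the last three, Lemma 3.3(ii) gives $u(z),u(w)\le2L/n$.

*Case 1: $|D|>L/n$.* Define

$$
\Lambda=\{y'\in K\setminus\operatorname{conv}\mathcal Z':\ u(y')\ge(2d)^{-d}L/n\}.
$$

Let $y$ be the centroid of $D$, so that $u(y)\ge d^{-d}L/n$. The set $H\cap(y+M(y)/3)$ has volume at least $3^{-d}u(y)/2$. By Lemma 3.3(i)–(ii), each of its points $y'$ satisfies

$$
y'\in\Lambda,\qquad u(y')\le2^du(y),\qquad z-y'\in(d+\tfrac13)M(y)\subset2dM(y').
$$

Consequently

$$
\int_\Lambda\frac{1\{z\in y'+2dM(y')\}}{u(y')}\,dy'\ge\frac{6^{-d}}2 .
$$

Integrating over $z$ shows that the points in Case 1 have volume at most $2(12d)^d|\Lambda|$.

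If $y'\in\Lambda$ is not thin, separate it from $\mathcal Z'$ by a halfspace. This shows that at least $c_0nu(y')$ indices in $J$ have a copy in $y'+M(y')/3$. By Lemma 3.3(i), such points $y'$ have volume at most $2^d\#J/(c_0n)$. The set of thin points of depth at least $(2d)^{-d}L/n$ does not depend on $J$. By Lemma 3.4 and (4), its expected volume is at most $Ce^{-cL}V(1/n)$.

*Case 2: $|D|\le L/n$ and $u(w)\ge\theta_2/n$.* By Lemma 3.3(ii), $z\in w+(4dL/\theta_2)M(w)$. Summing over the copies of the deleted observations bounds the volume of these points by

$$
2^{d+1}L(4dL/\theta_2)^d\,\#J/n .
$$

*Case 3: $|D|\le L/n$ and $u(z)<\theta_1/n$.* By Lemma 3.3(iv), these points have volume at most $C\theta_1^{1/d}V(1/n)$. Here the first assertion of (iv) applies if $1/n\le\max u$. Otherwise we use the second, together with $V_K(1/n)=|K|\ge1/b$.

*Case 4: $|D|\le L/n$, $u(z)\ge\theta_1/n$ and $u(w)<\theta_2/n$.* By Lemma 3.3(ii), $w$ belongs to the nonrandom convex body

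$$
K_z=K\cap\big(z+(4dL/\theta_1)M(z)\big).
$$

Its volume is at most $L_1/n$, where $L_1=2L(4dL/\theta_1)^d$. Depth relative to $K_z$ is no larger than depth relative to $K$. Applying Lemma 3.3(iv) to $K_z$ therefore gives

$$
|K_z\cap\{u<\theta_2/n\}|\le d^2\theta_2^{1/d}L_1/n .
$$

The probability that $\mathcal Z$ meets this set is at most $bd^2\theta_2^{1/d}L_1$. Integrate over $\{\theta_1/n\le u(z)\le2L/n\}$ and use (4). The points in Case 4 thus lie in a set that does not depend on $J$ and has expected volume at most $CLL_1\theta_2^{1/d}V(1/n)$.

Together, the four cases give

$$
ER\le C\big(e^{-cL}+\theta_1^{1/d}+LL_1\theta_2^{1/d}\big)V(1/n),\qquad A\le C+CL(L/\theta_2)^d.
$$

Choose successively $L=C\log(1/\delta)$, $\theta_1=\delta^d$ and $\theta_2=(\delta/(LL_1))^d$. Then $ER\le C\delta V(1/n)$ and $A\le C\delta^{-\nu}$, with $\nu$ depending only on $d$. □

**Proof of Theorem 2.1.** Let $\xi^*$ be the indicator vector of $J_0$. Then $h_{\xi^*}\le1_{\widehat\Psi_n}$, so

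$$
G(\widehat\xi)\le F(\widehat\xi)\le F(\xi^*)\le k+\lambda|\widehat\Psi_n| .
$$

Apply Theorem 2.2 with $\delta/4$, and let $R$ be the maximum appearing there. For $\omega\ge4\kappa A(\delta/4)$, Lemma 3.1 gives

$$
|\widetilde\Psi_{\omega,n}\triangle\widehat\Psi_n|\le4R+3k/\lambda .
$$

Taking expectations proves the first inequality. The triangle inequality proves the second.

For the last assertion, let $\xi'$ be the componentwise maximum of $\widehat\xi$ and $\xi^*$. Then $h_{\xi'}\le h_{\widehat\xi}\,1_{\widehat\Psi_n}$, and therefore

$$
0\le F(\xi')-F(\widehat\xi)\le k-\lambda\int_{Q\setminus\widehat\Psi_n}h_{\widehat\xi}\le k-\frac\lambda2|\widetilde\Psi_{\omega,n}\setminus\widehat\Psi_n| .\qquad\square
$$

**Proof of Theorem 2.3.** For $P'\in\mathcal N$, obtain a $P'$-sample from a $P$-sample by replacing each observation outside $\Psi'$ with an independent draw from $P'$. The expected number of replacements is at most $n\rho$. Theorem 2.2 then gives $r_n(P')\le2r_n+A(1/2)\rho$. Since $P'$ satisfies (A) with constants $a$ and $2b$, the upper bound follows from Theorem 2.1.

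*The term $k/n$.* Let $k\ge1$. Shrink $\Psi$ homothetically until the resulting technology $\Psi'$ has $P(\Psi')=1-k/(2n)$. The center is the origin for FDH and DEA, and an interior point for the convex hull. If the ratio is $s$, the function $V$ becomes $t\mapsto s^dV(s^{-d}t)$. Thus $r_n(P')\le Cr_n(P)$ by (4) and (5).

With probability at least $1/2$, the coupling above changes at most $k$ observations. Under $P$, let the adversary present the $P'$-sample on this event. Under $P'$, let it do nothing. For any estimator, the two risks add up to at least $|\Psi\setminus\Psi'|/2\ge k/(4bn)$.

*The term $r_n$.* We use no corruption, and adapt Assouad's argument to a prior made of random cuts. Let $U=\Psi\cap\{u\le t_n\}$. Choose $U'\subset U$ with $|U'|\ge|U|/2$ on which $u$ is bounded away from zero. Let $\Pi$ be a Poisson process on $U'$ with the finite intensity measure $dz/u(z)$, and put

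$$
\Psi_\Pi=\Psi\setminus\bigcup_{z\in\Pi}D(z).
$$

Up to a null set, this is a technology containing $\Psi\setminus U$. By (5), $P(U)\le\rho$, so $P(\,\cdot\mid\Psi_\Pi)\in\mathcal N$.

The number of cuts covering a point $w$ is Poisson with mean

$$
\mu(w)=\int_{U'}\frac{1\{w\in D(z)\}}{u(z)}\,dz .
$$

Define $\mu_0\le\mu$ in the same way, with $\Gamma(z)$ in place of $D(z)$. Lemma 3.5 gives

$$
\mu_0\le C,\qquad\int_U\mu_0\ge c|U|,\qquad\int_U\mu\le C|U| .
$$

The first two bounds show that $\mu\ge c/2$ on a fixed fraction of $U$. By the third and Markov's inequality, there is then a set $U_0$ with $|U_0|\ge c_3|U|$ on which $c_3\le\mu\le C_3$.

Fix $w\in U_0$ and condition on the cuts that do not cover it. Independently of these, the probabilities that $w$ is covered by no cut and by exactly one cut are both bounded below by a constant. In the first case $w\in\Psi_\Pi$, and in the second $w\notin\Psi_\Pi$. Whichever cut $D(z)$ is added, the law of the sample changes in total variation by at most $2nP(D(z))\le1/2$. The two error probabilities in deciding whether $w\in\Psi_\Pi$ therefore add up to at least $1/2$.

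Thus every estimator misclassifies $w$ with probability at least $c$ under the prior. Integrating over $U_0$ bounds the Bayes risk below by $c|U|$, which is at least $cr_n$ by (5). The larger of the two lower bounds is at least $c\rho$. □

**Proof of Corollary 2.4.** Theorem 2.1 gives $E|\widetilde\Psi_{\omega_n,n}\triangle\widehat\Psi_n|=o(r_n)$, which proves the first assertion. With one output, this volume equals $\int|\widetilde\varphi_n-\widehat\varphi_n|$. The normalized difference therefore tends to zero in measure, for the product of Lebesgue measure and the law of the data. Absolute continuity of the law of $X_0$ gives the second assertion. □

## 4. Algorithms for practical computation

Consider the full-dimensional polytopes $\langle W_i:i\in\sigma\rangle$ with $\#\sigma\le\kappa$. For fixed $d$, their facet hyperplanes cut $Q$ into polynomially many cells, and $h_\xi$ is almost everywhere constant on each cell. Introduce one variable $h_j\ge0$ for the $j$th cell, subject to $h_j+\sum_{i\in\sigma}\xi_i\ge1$ whenever the polytope indexed by $\sigma$ contains that cell. Minimizing $F$ is then a linear program of polynomial size.

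The degree of this polynomial grows with $d$. The following version of online gradient descent [22] avoids that growth. Fix $\varepsilon\in(0,1]$ and set

$$
\gamma=\frac{\varepsilon}{\omega(n+\kappa\lambda^2)},\qquad T=\lceil1/\gamma\rceil,\qquad\xi^1=0 .
$$

For $j=1,\dots,T$:

1. Draw $U_j$ uniformly from $Q$, independently of the data and of earlier draws.
2. If $U_j\notin\Psi(\xi^j)$, put $\sigma_j=\emptyset$. Otherwise find a set $\sigma_j$ of at most $\kappa$ indices, all with scores at most $t_{\xi^j}(U_j)$, whose observations have $U_j$ in their hull.
3. Let $\xi_i^{j+1}$ be $\xi_i^j+\gamma(\lambda1\{i\in\sigma_j\}-1)$, truncated to $[0,1]$.

Return $\Psi^\circ=\Psi(\xi^{j^*})$, where $j^*$ is independent and uniform on $\{1,\dots,T\}$.

In production terms, a firm's score rises whenever it is needed as a peer, and firms that are needed too often are discarded. Step 2 is carried out by bisection over the ordered scores. For DEA each test is an ordinary feasibility program, and a basic solution supplies $\sigma_j$. For $1\le\omega\le n$, the total is $O(\kappa\varepsilon^{-1}n^2\log n)$ tests.

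**Proposition 4.1.** *Under (A), if $\omega\ge\omega(\delta)$, then for every $k$-corruption*

$$
E|\Psi^\circ\triangle\widehat\Psi_n|\le\delta r_n+\frac{4\omega k}n+\frac\varepsilon n .
$$

The last term is at most $2b\varepsilon r_n$, by (1) and $v_{n+1}\ge1$.

**Proof.** Condition on the sample and the corruption. Define the affine functions

$$
f_j(\xi)=\sum_i\xi_i+\lambda1\{\sigma_j\ne\emptyset\}\Big(1-\sum_{i\in\sigma_j}\xi_i\Big).
$$

Their gradients have squared Euclidean norm at most $n+\kappa\lambda^2$. Step 3 is a projected gradient step, so

$$
\|\xi^{j+1}-\xi^*\|^2\le\|\xi^j-\xi^*\|^2-2\gamma\big(f_j(\xi^j)-f_j(\xi^*)\big)+\gamma^2(n+\kappa\lambda^2).
$$

Since $\|\xi^1-\xi^*\|^2\le k$, summation gives

$$
\frac1T\sum_j\big(f_j(\xi^j)-f_j(\xi^*)\big)\le\frac k2+\frac\varepsilon{2\omega}.
$$

By the choice of $\sigma_j$, we have $E[f_j(\xi^j)\mid\xi^j]\ge G(\xi^j)$. Also $f_j(\xi^*)\le k+\lambda1\{U_j\in\widehat\Psi_n\}$. Hence

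$$
EG(\xi^{j^*})-\lambda|\widehat\Psi_n|\le\frac{3k}2+\frac\varepsilon{2\omega}.
$$

Apply Lemma 3.1 with $R$ as in the proof of Theorem 2.1, and take expectations. □

## 5. Illustration

We compare the estimators analytically for a linear frontier. Let $q=1$ and let $(X,Y)$ be uniform on

$$
\{(x,y):x\in[0,1]^p,\ 0\le y\le\varphi(x)\},\qquad\varphi(x)=\frac18\Big(1+\frac1p\sum_jx_j\Big).
$$

This set is a technology for both FDH and DEA. For FDH, $r_n=O(n^{-1/d})$ by Lemma 3.2 and (5). For DEA, $K$ is a polytope, and (5) shows that $r_n$ has the order of the expected volume missed by a uniform random polytope in $K$. This order is $n^{-1}\log^{d-1}n$ [2]. With a sufficiently large fixed $\omega$, our two estimators therefore have risks

$$
O\Big(n^{-1/d}+\frac kn\Big)\qquad\text{and}\qquad O\Big(\frac{\log^{d-1}n+k}n\Big).
$$

For comparison, consider the empirical distribution of the observed outputs whose inputs are at most $x$. The order-$m$ frontier is the expected maximum of $m$ draws from this distribution, and the order-$\alpha$ frontier is its $\alpha$-quantile. Set both to zero if there are no such observations. On $D_0=[1/4,3/4]^p$, the isotonization of [11] is

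$$
\psi^\#(x)=\tfrac12\Big(\sup_{x'\in D_0,\,x'\le x}\psi(x')+\inf_{x'\in D_0,\,x'\ge x}\psi(x')\Big).
$$

**Proposition 5.1.** *In this model, let $1\le k\le n$. Let $\psi$ be an order-$m$ or order-$\alpha$ frontier with a nonrandom order, which may depend on $n$ and $k$. For some $k$-corruption, both $E\int_{D_0}|\psi-\varphi|$ and $E\int_{D_0}|\psi^\#-\varphi|$ are at least $c(k/n)^{1/d}$.*

**Proof.** In the quantile case write $m=1/(1-\alpha)$.

If $m>n/k$, replace $k$ observations by $(x,y)=(0,1)$. They carry mass greater than $1/m$ in every conditional empirical distribution. Thus $\psi$ and $\psi^\#$ are at least $1-e^{-1}$ everywhere, whereas $\varphi\le1/4$.

If $m\le n/k$, leave the sample unchanged. For $x\in D_0$,

$$
\Pr(Y>\varphi(x)-t\mid X\le x)\le Ct^d.
$$

Choose $t=c(k/n)^{1/d}\le1/8$ so that $mCt^d\le1/2$. A union bound over the $m$ draws, or Markov's inequality in the quantile case, gives $E(\varphi(x)-\psi(x))\ge t/2$. Finally, $\psi\le\varphi$ and $\varphi$ is nondecreasing, so $\varphi-\psi^\#\ge(\varphi-\psi)/2$. □

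In this example, such partial frontiers can retain the rate $n^{-1/d}$ only for a bounded number of outliers. The robust FDH retains it for $k=O(n^{1-1/d})$.

## 6. Conclusions

When the density is bounded above and below on its support, the FDH, DEA and convex hull estimators can be made robust in polynomial time while keeping their shape and first-order accuracy. At every technology, the critical number of outliers is of the order of the expected number of efficient observations.

The guarantees concern volume, or integrated frontier error, and do not cover the supremum norm or densities that vanish at the boundary. The constants grow rapidly with the dimension and have not been optimized. The choice of $\omega$ in small samples remains to be studied.

## References

[1] Y. Aragon, A. Daouia, C. Thomas-Agnan, Nonparametric frontier estimation: a conditional quantile-based approach, Econom. Theory 21 (2005) 358–389.

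[2] I. Bárány, D.G. Larman, Convex bodies, economic cap coverings, random polytopes, Mathematika 35 (1988) 274–291.

[3] Y. Baraud, L. Birgé, M. Sart, A new method for estimation and model selection: ρ-estimation, Invent. Math. 207 (2017) 425–517.

[4] V.-E. Brunel, Adaptive estimation of convex and polytopal density support, Probab. Theory Related Fields 164 (2016) 1–16.

[5] V.-E. Brunel, Methods for estimation of convex sets, Statist. Sci. 33 (2018) 615–632.

[6] C. Cazals, J.P. Florens, L. Simar, Nonparametric frontier estimation: a robust approach, J. Econom. 106 (2002) 1–25.

[7] A. Cholaquidis, E. Joly, L. Moreno, GROS: a general robust aggregation strategy, arXiv:2402.15442, 2024.

[8] A. Daouia, J.P. Florens, L. Simar, Robustified expected maximum production frontiers, TSE Working Paper 18-890, 2018.

[9] A. Daouia, I. Gijbels, Robustness and inference in nonparametric partial frontier modeling, J. Econom. 161 (2011) 147–165.

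[10] A. Daouia, T. Laurent, Robust frontier and efficiency analysis with frontiles, TSE Working Paper 26-1731, 2026.

[11] A. Daouia, L. Simar, Robust nonparametric estimators of monotone boundaries, J. Multivariate Anal. 96 (2005) 311–331.

[12] B. Efron, The convex hull of a random set of points, Biometrika 52 (1965) 331–343.

[13] G. Ewald, D.G. Larman, C.A. Rogers, The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space, Mathematika 17 (1970) 1–20.

[14] J.A. Hartigan, Estimation of a convex density contour in two dimensions, J. Amer. Statist. Assoc. 82 (1987) 267–270.

[15] D.S. Hochbaum, Approximation algorithms for the set covering and vertex cover problems, SIAM J. Comput. 11 (1982) 555–556.

[16] A. Kneip, L. Simar, P.W. Wilson, Asymptotics and consistent bootstraps for DEA estimators in nonparametric frontier models, Econom. Theory 24 (2008) 1663–1697.

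[17] A.P. Korostelev, L. Simar, A.B. Tsybakov, Efficient estimation of monotone boundaries, Ann. Statist. 23 (1995) 476–489.

[18] B. Park, L. Simar, Ch. Weiner, The FDH estimator for productivity efficiency scores: asymptotic properties, Econom. Theory 16 (2000) 855–877.

[19] W. Polonik, Measuring mass concentrations and estimating density contour clusters: an excess mass approach, Ann. Statist. 23 (1995) 855–881.

[20] J. Steinhardt, M. Charikar, G. Valiant, Resilience: a criterion for learning in the presence of arbitrary outliers, in: Innovations in Theoretical Computer Science, 2018, arXiv:1703.04940.

[21] P.W. Wilson, Detecting outliers in deterministic nonparametric frontier models with multiple outputs, J. Bus. Econom. Statist. 11 (1993) 319–323.

[22] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, in: Proc. 20th International Conference on Machine Learning, 2003, pp. 928–936.
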